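# Fundamental limit of detecting correlated signals in low-rank-plus-noise datasets with frames missing at unknown times

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider two high-dimensional rank-one-signal-plus-Gaussian-noise datasets whose signals have correlation $\rho$. The second dataset keeps each frame with probability $\gamma$, and the positions of the lost frames are not recorded. The leading right singular vector of the first dataset has overlap $\alpha>0$ with its signal. The second signal has strength $\theta_y<c_y^{1/4}$, where $c_y$ is the dimension-to-sample ratio, so it is invisible on its own. We locate the phase transition for detecting the correlation at**
$$\frac{\theta_y^4}{c_y}\left(1+\frac{\gamma^2\rho^4\alpha^4}{3(1-\gamma)}\right)=1 .$$
**Above this boundary, a polynomial-time test detects the correlation and weakly recovers the hidden signal. Below it no procedure can do either, provided $\rho$ is at most a constant determined by the first dataset. The threshold is therefore exact for every sufficiently small fixed drop rate. The constant $3$ comes from the fractional moments of a directed polymer.**

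***Index Terms*—Canonical correlation analysis, Deletion channel, Detection algorithms, Directed polymers, Random matrix theory**

## I. Introduction

Canonical correlation analysis (CCA) looks for signals that two datasets have in common. Its empirical version breaks down when the combined dimension exceeds the sample size. Asendorf and Nadakuditi [1] showed that low-rank structure repairs this. Their informative CCA (ICCA) keeps only the singular vectors that correlate with the signals. It detects any fixed correlation when both signals exceed the principal component threshold, and it tolerates entries missing at known positions. Li [2] and Du, Hu and Lepsveridze [3] have since found the exact threshold when both signals are weak, along with efficient algorithms that attain it.

All of these results assume that we know which sample of one dataset goes with which sample of the other. The video experiment in [1] used synchronization software to ensure this. A sensor that silently loses frames violates the assumption, since one loss shifts every later index.

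Canonical time warping [4] addresses this problem by alternating CCA with dynamic time warping, but comes with no detection limit. Limits are known for other kinds of unknown pairing. These include uniformly permuted scalar samples [5], shuffled regression [6], and databases that share a column deletion pattern [7]. Jeong and Pernice [8] proved that a random string can be recognized from a random subsequence at every deletion rate, and [9] gives the order of the information rate under heavy deletion. To the best of our knowledge, no sharp threshold was known when the alignment and a signal direction of dimension comparable to the sample size are both unknown.

We determine this threshold when one dataset is informative in the sense of [1] and the other is not. With known pairing, any fixed correlation is then detectable: one multiplies the second dataset by the informative vector of the first. With unknown pairing the problem is circular, because finding the weak signal requires the alignment and finding the alignment requires the weak signal. We show that this creates a phase transition at an explicit positive correlation, proportional to the fourth root of the drop rate when drops are rare.

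The proof has three parts.

1. We compare a Gaussian deletion channel with the strict-weak polymer [10], [11], with an error that is uniform in the length and the drop rate. This polymer was proposed as an analogue of the deletion channel in [8], and [12], [13] relate path inference to polymers. We bound its fractional moments through its stationary structure, in the spirit of [14]. The factor $(k^3-k)/24$ that appears is the known moment exponent of the stochastic heat equation [15].
2. For the converse, we show that a fractional moment of the likelihood ratio is a subsolution of a heat equation. This is inspired by Mourrat's Hamilton–Jacobi method [16]. Here the viscosity term absorbs all errors, which gives contiguity.
3. For achievability, we run logarithmically many rounds of message passing with guessed correction terms. The analysis uses the Gaussian conditioning technique of [17], [18].

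Section II gives the model. Section III reduces the first dataset to its informative vector, and Section IV describes the test. Section V states the results and Section VI concludes. The proofs are in the Appendix.

## II. Setup

We observe the real $p\times N$ and $q\times n$ matrices
$$X=\theta_xu_xv_x^T+Z_x,\qquad Y=\theta_yu_yv_y^T+Z_y. \tag{1}$$
The noise entries are i.i.d. $\mathcal N(0,1)$, the vectors $u_x,u_y$ are uniform on their unit spheres, and $v_x\sim\mathcal N(0,I_N)$.

Column $j$ of $Y$ was recorded at an unobserved time $\tau_j$. We set $\tau_0=0$, and the gaps are i.i.d. with
$$\mathbb P(\tau_j-\tau_{j-1}=l)=\gamma\delta^{l-1},\qquad \delta=1-\gamma\in(0,1).$$
Their variance is $\sigma^2=\delta/\gamma^2$. The *alignment* is the $N\times n$ matrix $\pi_{ij}=\mathbb 1\{\tau_j=i\}$, and
$$v_y=\rho\,\pi^Tv_x+(I_n-\rho^2\pi^T\pi)^{1/2}v_0,\qquad v_0\sim\mathcal N(0,I_n).$$
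The variables $u_x,u_y,v_x,v_0,\tau,Z_x,Z_y$ are independent.

We let $p/N\to c_x$ and $q/n\to c_y$ in $(0,\infty)$. We also assume $\lim\gamma N/n\in[1,\infty)$, so that $X$ records for at least as long as $Y$. The scalar parameters are known. Throughout, $\theta_x^4>c_x$, and we put
$$\alpha^2=\frac{\theta_x^4-c_x}{\theta_x^2(\theta_x^2+1)},\qquad \lambda=\frac{\theta_y^4}{c_y},\qquad K=1+\frac{\rho^4\alpha^4}{3\sigma^2}. \tag{2}$$

Let $\mathbb P_\rho$ be the law of $(X,Y)$. A test of $\mathbb P_0$ against $\mathbb P_\rho$ is *reliable* if both error probabilities tend to zero. This is impossible if $\mathbb P_\rho$ is *contiguous* to $\mathbb P_0$, meaning that $\mathbb P_0(A_n)\to0$ implies $\mathbb P_\rho(A_n)\to0$. An equivalent condition is that the likelihood ratio is tight under $\mathbb P_\rho$.

When $\lambda<1$, the laws of $Y$ and $Z_y$ are mutually contiguous. This follows from [19, Theorem 7], since both laws are invariant under left and right rotations.

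We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that do not depend on $n$.

## III. The informative vector and the alignment channel

Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $XX^T$. Let $\widehat v_1$ be the leading right singular vector of $X$, with a random sign. With an independent $\chi^2\sim\chi^2_N$, define
$$x=\chi\widehat v_1,\qquad \alpha_N^2=\frac{\theta_x^2l_1}{(1+\theta_x^2)^2N}\Big(1-\frac{1+\theta_x^2}{\theta_x^2}\sum_{i=2}^p\frac1{l_1-l_i}\Big)_+ .$$
Negating all of $u_x,v_x,u_y,v_y$ does not change the data. We use this freedom to give $u_x$ a positive inner product with $X\widehat v_1$.

We call a sequence of symmetric $N\times N$ matrices $\Delta$ *generic* if $\|\Delta\|\le C_x$ and, for some $\varepsilon_n\to0$ and all alignments $\pi_1,\dots,\pi_4$,
$$|\operatorname{tr}\Delta\pi_1\pi_2^T\pi_3\pi_4^T|\le\varepsilon_nn,\qquad |\operatorname{tr}\Delta\pi_1\pi_2^T\Delta\pi_2\pi_1^T|\le C_x\operatorname{tr}\pi_1^T\pi_2+\varepsilon_nn. \tag{3}$$
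Here $C_x$ depends only on $(\theta_x,c_x)$.

**Proposition III.1.** *We have $\alpha_N\to\alpha$ in probability. There is a randomized function $\Delta$ of $X$, generic with probability tending to one, such that $x\sim\mathcal N(0,I_N)$ is independent of $(\alpha_N,\Delta)$ and the following hold.*

*(i) The law of $(X,x,\Delta,v_x)$ is contiguous to the law obtained by redrawing*
$$v_x\sim\mathcal N\big(\alpha_Nx,\ (1-\alpha_N^2)I+\alpha_N^2\Delta\big).$$

*(ii) The law of $(\alpha_N,x,v_x)$ is contiguous to the law obtained by redrawing $v_x\sim\mathcal N(\alpha_Nx,(1-\alpha_N^2)I)$.*

*Proof.* See Appendix. □

Condition on $(\alpha_N,\Delta)$, and write $r=\rho\alpha_N$ and $v=v_y$. This gives the *reduced model*: given $\pi$, the pair $(x,v)$ is centered Gaussian with
$$\mathbb Exx^T=I,\qquad\mathbb Exv^T=r\pi,\qquad\mathbb Evv^T=I+r^2\pi^T\Delta\pi .$$
By (ii), a procedure that uses only $(\alpha_N,x,Y)$ may be analyzed with $\Delta=0$. By (i), a converse must cover generic $\Delta$.

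The *alignment channel* at signal-to-noise ratio $s$ reveals $x$ and $y=\sqrt s\,v+g$, where $g\sim\mathcal N(0,I_n)$. Call its law $P_s$, and let $Q$ be the standard Gaussian law of $(x,y)$. Put
$$L_s=\frac{dP_s}{dQ},\qquad m_s(x,y)=\mathbb E_{P_s}[v\mid x,y].$$
When $\Delta=0$, the posterior of $\tau$ is a Markov chain. The forward-backward recursion then computes $m_s$ in polynomially many arithmetic operations.

## IV. Detection of correlated signals with unknown frame drops

The test depends on constants $\epsilon_0,\eta,J,A,C_1$, which are fixed in the Appendix. Discard the last $\epsilon_0n$ columns of $Y$, and set aside $q'=\lceil\epsilon_0q\rceil$ rows as $Y'$. In this section $Y=\theta uv^T+Z$, with $|u|=1$, denotes the remaining block, and $q\times n$ denotes its size. The test uses the limiting value of $\theta$.

**Starting vectors.** Split the columns into $J_0=\lceil A\log n\rceil$ nearly equal blocks, and put $W=\sqrt{n/J_0}$. Choose integers $k_1=0,k_2,\dots,k_{J_0}$ with $\sum_l|k_{l+1}-k_l|\le(2\sigma+2)J_0$. For $j$ in block $l$, set
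$$M_{ij}=\mathbb 1\{|i-j/\gamma-k_lW|\le(2\sigma+2)W\},\qquad f_1=M^Tx .$$

**Guesses.** Choose numbers $\widetilde b_t=\pm(1+\eta)^{i_t}$ for $t\le C_1\log n$. The exponents are integers with $1\le|\widetilde b_t|\le n$ and $i_{t+1}\ge i_t-C_1$.

**Iteration.** For $t\le C_1\log n$, carry out the following steps.

1. Orthonormalize $f_t$ against $e_1,\dots,e_{t-1}$ to get $e_t$. Orthonormalize $Ye_t$ against $d_1,\dots,d_{t-1}$ to get $d_t$. Stop if either step is degenerate.
2. Let $\mathsf P_t$ project onto the span of $e_1,\dots,e_t$, and draw $\zeta_t\sim\mathcal N(0,I_n)$. Set
$$z_t=(I-\mathsf P_t)Y^Td_t+\mathsf P_t\zeta_t+\frac{\theta^2\widetilde b_t}{\sqrt q}\sum_{i\le t}\widetilde b_ie_i .$$
3. With sums over $\max(0,t-J)<i\le t$, set
$$\widetilde B_t^2=\sum_i\widetilde b_i^2,\qquad y_t=\sum_i\frac{\widetilde b_i}{\widetilde B_t}z_i,\qquad s_t=(1-3\eta)^2\frac{\theta^4\widetilde B_t^2}{q},\qquad f_{t+1}=m_{s_t}(x,y_t).$$

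**Decision.** Run the iteration for every starting vector and every sequence of guesses. Among all the vectors $e_t$ produced, let $\widehat e$ maximize $|Y'e_t|$. Declare correlation if $|Y'\widehat e|^2>q'+n^{2/3}$.

Each run is encoded by $O(\log n)$ signs and $O(\log n)$ integer increments of total size $O(\log n)$. There are therefore polynomially many runs.

## V. Main Results

### A. One informative dataset

**Theorem V.1.** *Let $\theta_x^4>c_x$, $0<\lambda<1$ and $0<\rho\le1$.*

*(a) If $\lambda K>1$, the test of Section IV, with suitable constants, is reliable. Moreover, $\langle\widehat e,v_y\rangle^2\ge cn$ with probability tending to one, where $\widehat e$ is padded with zeros.*

*(b) There is $\rho_0>0$, depending only on $(\theta_x,c_x)$, with the following property. If $\rho\le\rho_0$ and $\lambda K<1$, then $\mathbb P_\rho$ is contiguous to $\mathbb P_0$. Moreover, every unit-norm estimator $e(X,Y)$ has $\langle e,v_y\rangle^2/n\to0$ in probability.*

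*(c) There is $C_0$, depending only on $(\theta_x,c_x)$, such that the conclusions of (b) hold for every $\rho$ if $\sigma\le1/C_0$ and $\lambda K(1+C_0\sigma)<1$.*

*Proof.* See Appendix. □

Solving $\lambda K=1$ gives the critical correlation.

**Corollary V.1.** *Put*
$$\rho_c=\frac1\alpha\left[\frac{3(1-\gamma)}{\gamma^2}\left(\frac{c_y}{\theta_y^4}-1\right)\right]^{1/4},$$
*and suppose that $\rho_c\le\rho_0$. Then reliable detection is impossible for $\rho<\rho_c$ and possible in polynomial time for $\rho>\rho_c$.*

For any given $\lambda$, the hypothesis holds for all sufficiently small fixed drop rates. For any given drop rate, it holds for all $\lambda$ sufficiently close to one. The aspect ratios are unrestricted, so the sample-deficient regime of [1] is included. The first dataset enters $\rho_c$ only through $\alpha$. Discarding its uninformative singular vectors, as ICCA does, therefore leaves the threshold unchanged.

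### B. The alignment channel

Both directions of Theorem V.1 rest on the following estimate.

**Theorem V.2.** *Consider the reduced model with $r\to\rho\alpha$ and $n$ large.*

*(a) Let $\Delta$ be generic. Suppose that either $\rho\le\rho_0$ and $K'>K$, or $\sigma\le1/C_0$ and $K'>K(1+C_0\sigma)$. Then for every sufficiently small $a>0$ there is $C$ such that*
$$\mathbb E_QL_s^{1+a}\le Ce^{aK'ns^2/4},\qquad 0\le s\le8/K .$$

*(b) Let $\Delta=0$ and $\lim\gamma N/n>1$. For every $\epsilon>0$ there are $c,C,s_0>0$ such that*
$$P_s\big(|\log L_s-Kns^2/4|>\epsilon ns^2\big)\le Ce^{-cns^2},\qquad 0\le s\le s_0 .$$

*Proof.* See Appendix. □

### C. Two informative datasets

**Proposition V.1.** *If $\theta_x^4>c_x$, $\theta_y^4>c_y$ and $\rho=\rho_n$, then a reliable test exists if and only if $n\rho_n^4\to\infty$.*

*Proof.* See Appendix. □

Thus every fixed correlation remains detectable in the regime where ICCA succeeds on paired data.

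## VI. Conclusion

Unrecorded frame loss creates a positive critical correlation where paired data have none, and we have computed it. Several questions remain open. We have not evaluated $\rho_0$, and for $\rho>\rho_0$ our converse is only the approximate one in Theorem V.1(c). The test runs in polynomial time, but its exponent is too large for practical use. Higher rank, and the case where neither dataset is informative, are not treated.

## Appendix

### Proof of Proposition III.1

Write $\theta=\theta_x$ and $\vartheta=\theta^2/(1+\theta^2)$. Let $u_1,\dots,u_p$ be the coordinates of $u_x$ in the left singular basis of $X$, so that $u_1>0$. We use the following standard limits [20]:
$$\frac{l_1}N\to(1+\theta^2)\Big(1+\frac{c_x}{\theta^2}\Big),\qquad\frac{l_2}N\to(1+\sqrt{c_x})^2,$$
$$\sum_{i\ge2}\frac1{l_1-l_i}\to\frac{c_x}{\theta^2+c_x},\qquad u_1^2\to1-\frac{c_x}{\vartheta(\theta^2+c_x)}>0 .$$
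They give $\alpha_N\to\alpha$ and a gap $l_1-l_2\ge cN$.

*The posterior of $u_x$.* Given $X$, the density of $u_x$ on the sphere is proportional to $\exp(\vartheta|X^Tu_x|^2/2)$. So $u'=(u_2,\dots,u_p)$ has density on the unit ball proportional to
$$(1-|u'|^2)^{-1/2}\exp\Big(-\frac\vartheta2\sum_{i\ge2}(l_1-l_i)u_i^2\Big).$$
Compare this with independent Gaussians of variances $1/(\vartheta(l_1-l_i))$. Under both laws, $|u'|^2$ tends to the same limit below one. The prefactor is continuous there, so the total variation distance tends to zero. Under the Gaussian law, $|u'|^2$ has variance $O(1/N)$.

*The posterior of $v_x$.* Given $(X,u_x)$, we have $v_x\sim\mathcal N(\theta X^Tu_x/(1+\theta^2),\,I/(1+\theta^2))$. Complete the right singular vectors at random to a Haar matrix $\widehat V$, and put $l_i=0$ for $i>p$. Under the Gaussian law of $u'$, coordinates $2,\dots,N$ of $\widehat V^Tv_x$ are independent centered Gaussians with variances
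$$\Lambda_i=\frac{l_1}{(1+\theta^2)(l_1-l_i)} .$$
Given $u'$, the first coordinate is Gaussian with variance $\Lambda_1=1/(1+\theta^2)$ and mean $\alpha_N\chi+O_P(1)$. Hence the law of $v_x$ is contiguous to $\mathcal N(\alpha_Nx,\widehat V\Lambda\widehat V^T)$.

Let $R$ be the reflection taking $\widehat v_1$ to an independent uniform unit vector. Then $O=R\widehat V$ is Haar and independent of $(x,l_1,\dots,l_p)$. The matrices $F=O\Lambda O^T$ and $\widehat V\Lambda\widehat V^T$ have spectra in $[1/C,C]$, and their difference has rank at most two. The corresponding Gaussians therefore have bounded relative entropy and are contiguous. This proves (i) with $\Delta=\alpha_N^{-2}(F-(1-\alpha_N^2)I)$.

*Part (ii).* Since $|v_x|^2=N+O_P(\sqrt N)$, part (i) forces
$$\operatorname{tr}\Lambda=(1-\alpha_N^2)N+O_P(\sqrt N).$$
Under the law in (i), averaged over $O$, the vector $v_x-\alpha_Nx$ is rotation invariant and independent of $x$. Its squared norm is a weighted sum of $\chi_1^2$ variables with weights in $[1/C,C]$. By Fourier inversion this sum has density $O(N^{-1/2})$. It also equals $(1-\alpha_N^2)N+O_P(\sqrt N)$. Its likelihood ratio against $(1-\alpha_N^2)\chi_N^2$ is therefore tight, which proves (ii).

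*Genericity.* Since $\operatorname{tr}\Delta=o_P(N)$, we may replace $\Delta$ by its traceless part. Given $\Lambda$, rotation invariance yields $\mathbb E\Delta=0$ and
$$\mathbb E\operatorname{tr}\Delta A\Delta A^T=O(1/N)\big[(\operatorname{tr}A)^2+\operatorname{tr}A^2-2N^{-1}\operatorname{tr}AA^T\big].$$
For $A=\pi_1\pi_2^T$ this is $O(1+\operatorname{tr}A)$. Both traces in (3) are $O(\sqrt N)$-Lipschitz functions of $O$, which may be taken in $SO(N)$. An $L$-Lipschitz function on $SO(N)$ deviates from its mean by $h$ with probability at most $2e^{-cNh^2/L^2}$ [21]. A union bound over at most $16^N$ choices of alignments proves (3). □

### Lemmas needed to prove Theorem V.2

Let the weights $w_{ij}$ be i.i.d. copies of $t\cdot\mathrm{Gamma}(1/t)$, which has mean $1$ and variance $t$. The strict-weak partition function is
$$S=\mathbb E_\tau\prod_{j\le n}w_{\tau_j,j}.$$

**Lemma A.1.** *For every $\epsilon>0$ there are $a_0,t_0>0$ such that, for each $0<a\le a_0$,*
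$$\mathbb ES^{1+a}\le C\exp\Big((1+\epsilon)\frac{ant^2}{12\sigma^2}\Big)\quad(t\le1),\qquad \mathbb ES^{1-a}\le\exp\Big(-(1-\epsilon)\frac{ant^2}{12\sigma^2}\Big)\quad(t\le t_0).$$
*The constant $C$ does not depend on $n$ or $t$.*

*Proof.* Put $k=1\pm a$, $\kappa=1/t$ and $G(\nu)=(\Gamma(\nu+k)/\Gamma(\nu))^{1/k}$. The ratio $G(\nu)/G(\nu+\kappa)$ is the $L^k$ mean of a $\mathrm{Beta}(\nu,\kappa)$ variable, so it increases from $0$ to $1$. Choose $\nu$ to make it equal to $\delta$. Let $B_0,B_1,\dots$ be i.i.d. $\mathrm{Beta}(\nu,\kappa)$, and put $h(i)=\prod_{l<i}(B_l/\delta)$. Then $\mathbb Eh(i)^k=1$.

*Stationarity* (as in [10]). One step of the polymer, with weights $w_l$, maps $h$ to
$$h'(i)=\sum_{l>i}\gamma\delta^{l-i-1}w_lh(l)=\frac{\gamma t}\delta A_ih(i),\qquad A_i=B_i(\kappa w_{i+1}+A_{i+1}).$$
The recursion for $A_i$ is contracting, and its stationary law is $\mathrm{Gamma}(\nu)$. Moreover,
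$$\frac{\delta h'(i+1)}{h'(i)}=\frac{A_{i+1}}{\kappa w_{i+1}+A_{i+1}} .$$
By beta-gamma independence and downward induction on $i$, these ratios are i.i.d. $\mathrm{Beta}(\nu,\kappa)$ and independent of $A_0$. Let $S(i)$ be the contribution to $S$ from $\tau_n=i$. Iterating $n$ times gives
$$\mathbb E\Big(\sum_iS(i)h(i)\Big)^k=R^{kn},\qquad R=\frac{\gamma t\,G(\nu)}\delta=\frac{G(\nu+\kappa)-G(\nu)}\kappa. \tag{4}$$

*Removing $h$.* For $k<1$, concavity gives $(\sum_iS(i)h(i))^k\ge S^{k-1}\sum_iS(i)h(i)^k$. Hence $\mathbb ES^k\le R^{kn}$.

For $k>1$, cut the endpoints into windows $I$ of length $\lceil1/t\rceil$. Since $G(\nu)=\nu+O(1)$, we have $\nu=\delta\kappa/\gamma+O(1)$, and so $\mathbb EB_0/\delta\ge e^{-Ct}$. Factor out the value of $h$ at the left end of $I$ and apply Jensen's inequality. This gives $\mathbb E_h(\sum_{i\in I}S(i)h(i))^k\ge cS(I)^k$. Superadditivity of $z^k$ and (4) then yield
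$$\sum_I\mathbb ES(I)^k\le CR^{kn}.$$

Let $S_{\rm far}$ be the contribution from $|\tau_n-n/\gamma|>Hnt$, where $H\ge1$. Bernstein's inequality gives $\mathbb ES_{\rm far}\le2e^{-cHnt^2}$.

We also have $\mathbb ES^2=\mathbb E(1+t)^\ell$, where $\ell$ counts the meetings of two independent copies of $\tau$. From any starting points, the expected number of meetings in $m$ steps is at most $C\sqrt m$. Expanding $(1+t)^\ell$ shows that a stretch of $c/t^2$ steps contributes a factor of at most $2$. Hence $\mathbb ES^2\le2e^{Cnt^2}$.

For large $H$, Hölder's inequality now gives $\mathbb ES_{\rm far}^{1+a}\le(\mathbb ES_{\rm far})^{1-a}(\mathbb ES^2)^a\le2$. The other endpoints occupy $O(1+nt^2)$ windows, so
$$\mathbb ES^{1+a}\le C+C(1+nt^2)R^{kn}.$$

*The value of $R$.* Stirling's series gives, as $\nu\to\infty$,
$$G'(\nu)=1+\frac{k^2-1}{24\nu^2}+O(|k-1|\nu^{-3}).$$
The factor $|k-1|$ is present because the expansion is uniform for complex $k$ near $1$, and its remainder vanishes at $k=1$. Substituting in (4) gives, uniformly for $k$ near $1$,
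$$\log R=(1+O(t))\frac{(k^2-1)t^2}{24\sigma^2}.$$
This proves both claims for $t\le t_0$.

For $t\in[t_0,1]$ and $k=1+a$, we have $\nu=\delta\kappa/\gamma+O(a)$. Also $G(\nu)=\nu+ag(\nu)+O(a^2)$, where $g(\nu)=\nu(\psi(\nu+1)-\log\nu)$ and $\psi$ is the digamma function. Binet's formula gives
$$g'(\nu)=2\int_0^\infty\frac{\nu^2-y^2}{(\nu^2+y^2)^2}\,\frac{y\,dy}{e^{2\pi y}-1}\le\frac1{12\nu^2}.$$
Hence $R-1\le at^2/(12\sigma^2)+O(a^2)$, which suffices when $a_0$ is small. □

Next we compare the Gaussian channel with the polymer. For $b=\beta^2$, put
$$\Pi=\begin{pmatrix}0&\pi\\\pi^T&0\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&\pi^T\Delta\pi\end{pmatrix},\qquad\Omega=\beta\Pi+\beta^2D .$$
Let $\phi_\pi$ be the density of $\mathcal N(0,I+\Omega)$ relative to $\mathcal N(0,I)$. For $\xi\sim\mathcal N(0,I_{N+n})$ independent of the weights, define
$$Z(b,t)=\mathbb E_\tau\Big[\phi_\pi(\xi)\prod_{\pi_{ij}=1}w_{ij}\Big],\qquad\Psi(b,t)=\frac{\log\mathbb EZ(b,t)^k}{k-1}.$$

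**Lemma A.2.** *Let $\Delta$ be generic. There are $b_0,C>0$, depending only on $C_x$, such that for $b\le b_0$ and $0<|k-1|\le1/2$,*
$$\Psi(0,b-Cb^2)-Cn(b^3+\varepsilon_nb^2)\le\Psi(b,0)\le\Psi(0,b+Cb^2)+Cn(b^3+\varepsilon_nb^2).$$

*Proof.* Let $\langle\cdot\rangle$ average over independent alignments $\pi_1,\pi_2,\dots$ drawn from the Gibbs measure with normalizer $Z$. Put
$$\widetilde{\mathbb E}f=\frac{\mathbb E[Z^k\langle f\rangle]}{\mathbb EZ^k},\qquad\ell=\operatorname{tr}\pi_1^T\pi_2 .$$
We claim that, for small $b$ and $t$,
$$\big|\partial_t\Psi-\tfrac k2\widetilde{\mathbb E}\ell\big|\le Ct\,\widetilde{\mathbb E}\ell,\qquad\big|\partial_b\Psi-\tfrac k2\widetilde{\mathbb E}\ell\big|\le Cb\,\widetilde{\mathbb E}\ell+Cn(b^2+\varepsilon_nb). \tag{5}$$
The lemma follows by integrating along the segments from $(b,0)$ to $(0,b\pm C'b^2)$. For large $C'$, the total coefficient of $\widetilde{\mathbb E}\ell$ on each segment has the sign $\pm$.

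*The $t$ derivative.* Let $w$ be one weight. Let $V\sim\mathrm{Gamma}(2)$ and $U\sim\mathrm{Uniform}[0,1]$ be independent of $w$ and of each other. Then
$$\frac d{dt}\mathbb Ef(w)=\tfrac12\mathbb Ef''(w+t\sqrt U\,V),\qquad\mathbb Ew^2h(w)=(1+t)\mathbb Eh(w+tV).$$
Both identities are checked directly on exponentials. They extend by superposition to $f(w)=(A+Bw)^k$ and $h(w)=(A+Bw)^{k-2}$ with $A,B\ge0$. This $h$ is decreasing and $w^2h$ is increasing. With Chebyshev's association inequality, we get
$$\frac{\mathbb Ew^2h(w)}{1+t}\le\mathbb Eh(w+t\sqrt U\,V)\le\mathbb Eh(w)\le\mathbb Ew^{-2}\cdot\mathbb Ew^2h(w),$$
where $\mathbb Ew^{-2}=1+O(t)$. As a function of $w=w_{ij}$, we have $Z=A+Bw$ and $Z^k\langle\pi_{ij}\rangle^2=B^2w^2h(w)$. Summing over $i,j$ proves the first bound in (5).

*The $b$ derivative.* Put $H=I-(I+\Omega)^{-1}$, so that $\nabla\log\phi_\pi=H\xi$. Put $\dot\Omega=\Pi+2\beta D$. Subscripts label replicas. Differentiating the Gaussian density in its covariance and integrating by parts twice gives
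$$\partial_\beta\Psi=\frac k2\widetilde{\mathbb E}\Big[\operatorname{tr}\dot\Omega_1H_2+(H_2\xi)^T\dot\Omega_1H_2\xi+(k-2)(H_3\xi)^T\dot\Omega_1H_2\xi\Big]. \tag{6}$$
Suppose that a matrix $A$ depends on replicas $1,\dots,m$, and that $i,j\le m$. Integrate by parts under $\mathcal N(0,I+\Omega_i)$, using $H_i(I+\Omega_i)=\Omega_i$. This gives
$$\widetilde{\mathbb E}(H_i\xi)^TAH_j\xi=\widetilde{\mathbb E}\Big[\operatorname{tr}\Omega_iAH_j+\sum_{i'\le m,\ i'\ne i}(H_{i'}\xi)^T\Omega_iAH_j\xi+(k-m)(H_{m+1}\xi)^T\Omega_iAH_j\xi\Big]. \tag{7}$$
The matrices $\Omega$ and $H$ have norm $O(\beta)$ and rank at most $2n$. Taking $A=I$ and $m=1$ in (7) therefore gives $\widetilde{\mathbb E}|H_1\xi|^2\le Cn\beta^2$.

Apply (7) three times to each quadratic form in (6). The quadratic forms that remain contribute $O(n\beta^5)$. Every other term is a bounded multiple of
$$\widetilde{\mathbb E}\operatorname{tr}\Omega_{i_l}\cdots\Omega_{i_1}\dot\Omega_1H_2,\qquad 0\le l\le3,$$
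where $i_1\ne1$ and consecutive labels $i_1,i_2,i_3$ differ.

Expand these traces in $\beta$, with error $O(n\beta^5)$. Products with an odd number of factors $\Pi$ have zero trace, so only the orders $\beta$ and $\beta^3$ survive. The first is $\beta\operatorname{tr}\Pi_1\Pi_2=2\beta\ell$. At order $\beta^3$, the terms containing $D$ are $\operatorname{tr}D_1D_2$ and traces of the form $\operatorname{tr}\Pi_i\Pi_jD_{j'}$. These are bounded by (3).

The remaining terms of order $\beta^3$ are traces of four factors $\Pi$. They are nonnegative, and we show that each has Gibbs average at most $2\langle\ell\rangle$.

- Suppose that two cyclically adjacent labels agree. The restrictions on the labels force the other two to differ. Since $\Pi_i^2$ is a diagonal $0$-$1$ matrix, deleting it can only increase the trace.
- Suppose that adjacent labels differ and at least two labels occur exactly once. Averaging those replicas produces two factors $\langle\Pi\rangle$, and the other factors are contractions. The trace is then at most $\|\langle\Pi\rangle\|_F^2=2\langle\ell\rangle$.
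- The remaining pattern is $\operatorname{tr}(\Pi_i\Pi_j)^2$ with $i\ne j$. Each diagonal block of $\Pi_i\Pi_j$ is the matrix of an increasing partial map. Such a map has no cycle of length two, so this trace equals $\operatorname{tr}\Pi_i\Pi_j$.

Dividing by $2\beta$ gives the second bound in (5). □

### Proof of Theorem V.2

Factor $L_s=G_sZ$, where $G_s$ is the density of $\mathcal N(0,(1+s)I_n)$ relative to $\mathcal N(0,I_n)$. The factor $Z$ is $Z(b,0)$ evaluated at $\xi=(x,y/\sqrt{1+s})$, with $b=r^2s/(1+s)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_QL_s^{1\pm a}=\mathbb E_{P_s}L_s^{\pm a}\le\big(\mathbb E_{P_s}G_s^{\pm2a}\big)^{1/2}\big(\mathbb EZ(b,0)^{1\pm2a}\big)^{1/2}. \tag{8}$$
Given $\pi$, the vector $y/\sqrt{1+s}$ is Gaussian with covariance $I+b\pi^T\Delta\pi$. By (3), this covariance has trace $n+O(b\varepsilon_nn)$. So for $s\le8$ and small $a$, the logarithm of the first factor in (8) is
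$$\pm\tfrac12an\big(s-\log(1+s)\big)+O\big(a(a+\varepsilon_n)ns^2\big).$$

*(a)* The variable $Z(0,t)$ is a conditional expectation of $S$, so $\mathbb EZ(0,t)^k\le\mathbb ES^k$ for $k>1$. For any $\epsilon>0$ and small $a$, Lemmas A.1 and A.2 give
$$\log\mathbb E_QL_s^{1+a}\le O(1)+\frac{ans^2}4\big(\Xi(s)+\epsilon\big),$$
where
$$\Xi(s)=\frac{2(s-\log(1+s))}{s^2}+\frac{r^4(1+Cb)}{3\sigma^2(1+s)^2}+\frac{Cb^3}{s^2}.$$
This holds whenever $b\le b_0$, and $C$ depends only on $C_x$.

The first term of $\Xi$ equals $\int_0^12z(1+sz)^{-1}dz$, which is at most $1-\frac{2s}{3(1+s)}$. The third term is at most $Cr^6s/(1+s)$. Choose $\rho_0$ so that $\rho_0^2\le b_0$, $C\rho_0^2\le1$ and $C\rho_0^6\le2/3$. Then $\Xi\le K+o(1)$ for $\rho\le\rho_0$.

For general $\rho$ and $s\le8/K$, the inequality $K\ge2\rho^2\alpha^2/(\sqrt3\,\sigma)$ gives $b\le7\sigma$. So if $\sigma$ is small, then $b\le b_0$ and $\Xi\le K(1+C_0\sigma)+o(1)$.

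*(b)* We have $\Xi(s)\to K$ as $s\to0$ and $n\to\infty$. Markov's inequality then gives the upper tail.

For $k<1$, subadditivity and concavity give
$$\mathbb EZ(0,t)^k\le\mathbb ES^k+\mathbb P(\tau_n>N)^k ,$$
and the last term is at most $e^{-cn}$. For small $a$ and $s$, the two lemmas and (8) now give
$$\mathbb E_{P_s}L_s^{-a}\le Ce^{-a(K-2\epsilon)ns^2/4}.$$
Markov's inequality gives the lower tail. □

### Proof of Theorem V.1(b) and (c)

We first bound the effect of one additional row of $Y$.

**Lemma A.3.** *Fix $B,\eta>0$. Let $\langle\cdot\rangle$ be a probability measure on $\{|w|\le B\}\subset\mathbb R^n$, with mean $\bar w$ and covariance $\Sigma$. For $z\sim\mathcal N(0,I_n)$, put $R=\langle\cosh(w^Tz)e^{-|w|^2/2}\rangle$. For all sufficiently small $a>0$, depending only on $(B,\eta)$,*
$$\mathbb ER^{1+a}-1\le(1+\eta)\frac a4|\bar w|^4+\frac12\|\Sigma\|_F^2 .$$

*Proof.* Put $k=1+a$ and $\bar R=\cosh(\bar w^Tz)e^{-|\bar w|^2/2}$.

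*The case of a point mass.* Let $\omega_t$ be a Brownian motion and $\bar R_t=\cosh(\omega_t)e^{-t/2}$. Itô's formula and Gaussian integration by parts give
$$\frac d{dt}\mathbb E\bar R_t^k=\frac{ka}2\mathbb E\bar R_t^k\tanh^2\omega_t\le\frac{ka}2\mathbb E\bar R_t^k\,\omega_t\tanh\omega_t\le\frac{k^2at}2\mathbb E\bar R_t^k .$$
Hence
$$\mathbb E\bar R^k\le\exp(k^2a|\bar w|^4/4). \tag{9}$$

*The distance from $R$ to $\bar R$.* Let $d$ and $d'$ be independent copies of $w-\bar w$, and put $F(s,t)=\cosh\big((\bar w+sd)^T(\bar w+td')\big)$. Then
$$\mathbb E(R-\bar R)^2=\langle F(1,1)-F(1,0)-F(0,1)+F(0,0)\rangle=\iint_{[0,1]^2}(1-s)(1-t)\langle\partial_s^2\partial_t^2F\rangle\,ds\,dt,$$
because the first-order Taylor terms have mean zero. Direct differentiation gives
$$|\partial_s^2\partial_t^2F|\le C_B\big[(d^T\bar w)^2(d'^T\bar w)^2+(d^Td')^2\big].$$
Therefore $\mathbb E(R-\bar R)^2\le C_B\|\Sigma\|_F^2$.

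*Combining the two.* Let $f(y)=y^k-1-k(y-1)$. Then $f\le a$ on $[0,1]$, and $f(y)\ge a(y\log y-y+1)$. Given $\eta'>0$, choose $y_0\in(0,1)$, independent of $a$, such that $a\le(1+\eta')f(y_0)$.

On $[y_0,\infty)$ we have $f''\le2a/y_0$. So $\sqrt f$ is $\sqrt{a/y_0}$-Lipschitz there. Applying this to $y\vee y_0$ and $y'\vee y_0$ gives, for all $y,y'\ge0$,
$$f(y)\le(1+\eta')^2f(y')+C_{\eta'}a(y-y')^2 .$$
Take expectations at $(y,y')=(R,\bar R)$ and use (9). The lemma follows on choosing first $\eta'$ and then $a$ small. □

*Sign loadings.* Work in the reduced model with generic $\Delta$. Give $u_y$ independent entries $\pm q^{-1/2}$. Multiplying $Y$ on the left by an independent Haar matrix restores the uniform $u_y$ and preserves the law of pure noise. It therefore suffices to prove that this version of $Y$ is contiguous to pure noise, jointly with $x$.

Choose $K'$ as in Theorem V.2(a) and $\eta>0$ such that $(1+\eta)\lambda K'<1$. Take $a>0$ small and put $k=1+a$.

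Let $\mu_x$ be the conditional law of $v$ given $x$, restricted to $\{|v|^2\le2n\}$ without renormalization. The discarded event has vanishing probability. Let $z_1,z_2,\dots$ be standard Gaussian vectors and $\omega_s$ a Brownian motion in $\mathbb R^n$, independent of each other and of $x$. With $w=\theta_yv/\sqrt q$, define
$$L_{i,s}=\int e^{v^T\omega_s-s|v|^2/2}\prod_{l\le i}\cosh(w^Tz_l)e^{-|w|^2/2}\,\mu_x(dv),\qquad U_i(s)=\mathbb EL_{i,s}^k .$$
Then $L_{q,0}$ is the truncated likelihood ratio of $Y$ against pure noise. We show that $U_q(0)$ is bounded.

*A differential inequality.* Let $m$ and $\Sigma$ be the mean and covariance of $v$ under the Gibbs measure with normalizer $L=L_{i,s}$. Then $dL=Lm^Td\omega$ and $dm=\Sigma(d\omega-m\,ds)$. Itô's formula gives $U_i'=\frac{ka}2\mathbb EL^k|m|^2\ge0$, and
$$U_i''=\frac{ka}2\mathbb EL^k\Big[\frac{ka}2|m|^4+\|\Sigma\|_F^2+2a\,m^T\Sigma m\Big]\ge\mathbb EL^k\Big[\frac{a^2}4|m|^4+\frac a2\|\Sigma\|_F^2\Big].$$
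Apply Lemma A.3 to the ratio $L_{i+1,s}/L_{i,s}$. This yields
$$0\le U_{i+1}-U_i\le\kappa U_i'',\qquad\kappa=\frac{(1+\eta)\theta_y^4}{aq^2}.$$

*The heat equation.* Let $V(t,s)=\mathbb EU_{N_t}(s)$, where $N_t$ is Poisson with mean $t$. Then
$$\partial_tV\le\kappa\,\partial_s^2V,\qquad\partial_sV\ge0 .$$
Since $|v|^2\le2n$, the function $V$ and its derivatives grow at most exponentially in $s$. Let $B_t$ be a scalar Brownian motion. By the Itô–Tanaka formula, $V(q-t,\sqrt{2\kappa}\,|B_t|)$ is a submartingale. Since $\mathbb P(N_q\ge q)\ge1/2$, we obtain
$$U_q(0)\le2V(q,0)\le2\,\mathbb EU_0\big(\sqrt{2\kappa q}\,|B_1|\big).$$

For $s\le8/K$, Theorem V.2(a) gives $U_0(s)\le Ce^{aK'ns^2/4}$. For larger $s$, the same bound follows from $U_0'\le2anU_0$. Therefore
$$U_q(0)\le C\,\mathbb E\exp\Big((1+\eta)K'\,\frac{\theta_y^4n}q\cdot\frac{B_1^2}2\Big)=O(1).$$
Hölder's inequality now gives contiguity to the law in which $Y$ is independent pure noise. That law is contiguous to $\mathbb P_0$ by [19]. Together with Proposition III.1(i), this shows that $\mathbb P_\rho$ is contiguous to $\mathbb P_0$.

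*Recovery.* The same bound holds after adding $q'=\lceil\epsilon q\rceil$ further rows $Y'$ with the same amplitude per row, if $\epsilon$ is small. Consider the event
$$|Y'e(X,Y)|^2>q'+n^{2/3}.$$
Its probability vanishes under pure noise. By contiguity, it also vanishes under the alternative. Given $\langle e,v_y\rangle^2\ge cn$, however, the event has probability tending to one. So $\langle e,v_y\rangle^2/n\to0$ in probability. □

### Proof of Theorem V.1(a)

We work in the reduced model with $\Delta=0$ and use the notation of Section IV. The preprocessing ensures that $\lim\gamma N/n>1$, and it multiplies $\lambda$ by $(1-\epsilon_0)^2$. Choose $\epsilon_0$ so that $\lambda K>1$ still holds.

**Lemma A.4.** *For each $\epsilon\in(0,1)$ there are $\eta_0,c,C,s_0>0$ with the following property. Let $s\le s_0$, $T=ns^2\ge1$ and $h\in[1,1+\eta_0]$. Then, outside an event of probability $Cne^{-cT}$, the vector $m=m_s(x,h\sqrt s\,v+g)$ satisfies*
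$$\langle m,v\rangle\ge(K-\epsilon)ns,\qquad|m|^2\le(K+\epsilon)ns. \tag{10}$$

*Proof.* Put $y_h=h\sqrt s\,v+g$, and define
$$\varphi(h)=\log L_s(x,y_h),\qquad\varphi^*(h)=\log L_{h^2s}(x,y_h).$$
The function $\varphi$ is convex, and $\varphi'(h)=s\langle m_s(x,y_h),v\rangle$. Also $\mathbb Ee^{\varphi(h)-\varphi^*(h)}=1$.

Fix a small $\iota>0$. By Markov's inequality and Theorem V.2(b), outside probability $Ce^{-cT}$,
$$\varphi(1\pm\iota)\le K(1\pm\iota)^4T/4+\iota^2T,\qquad\varphi(1)\ge KT/4-\iota^2T .$$
Convexity then gives $|\varphi'(1)-KT|\le\epsilon T/2$. Since $\varphi'$ is increasing, this proves the first inequality in (10).

Next, $s|m_s(x,y_1)|^2=\mathbb E[\varphi'(1)\mid x,y_1]$ and $\|\varphi'(1)\|_{L^2}\le Cn$. Let $\mathcal B$ be the set of $(x,y)$ where the second inequality in (10) fails. The Jensen, Markov and Cauchy–Schwarz inequalities give
$$P_s(\mathcal B)\le\frac2{\epsilon T}\mathbb E\big(\varphi'(1)-(K+\epsilon/2)T\big)_+\le Cne^{-c_1T}.$$

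Finally, $\varphi(h)\ge\varphi(1)$ whenever $\varphi'(1)\ge0$. If $\eta_0$ and $s_0$ are small, Theorem V.2(b) therefore gives $\varphi^*(h)-\varphi(h)\le c_1T/2$ outside probability $Ce^{-cT}$. Hence
$$P_{h^2s}(\mathcal B)\le e^{c_1T/2}P_s(\mathcal B)+Ce^{-cT}.\qquad\square$$

*Constants.* Choose $\epsilon$ and $\mu$ such that
$$1<\mu<\lambda\frac{(K-\epsilon)^2}{K+\epsilon}.$$
Then choose, in this order, $\eta$ small, $J$ and $C_1$ large, $\eta_1$ small, and $A$ large. We may assume $|v|^2\le2n$. Put
$$b_t=\langle v,e_t\rangle,\qquad B_t^2=\sum_{i\le t}b_i^2,\qquad a_t=\langle u,d_t\rangle .$$
We exhibit one run in which $B_t^2$ grows by a factor of at least $\mu$ per round until it exceeds $\eta_1n$.

*The starting vector.* Let $j_l$ be the index just before block $l$. Let $k_l$ be the integer nearest to $(\tau_{j_l}-j_l/\gamma)/W$. By the law of large numbers, this choice is admissible with probability tending to one.

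Kolmogorov's maximal inequality and independence across blocks give $\operatorname{tr}M^T\pi\ge n/3$ with probability tending to one. Given $\tau$, the form $x^TMv$ has mean $r\operatorname{tr}M^T\pi$ and variance $O(nW)$. The form $|M^Tx|^2$ has mean $O(nW)$ and variance $O(nW^3J_0)=o(n^2W^2)$. Thus, with probability tending to one,
$$b_1^2\ge cn/W\ge c\sqrt{An\log n}, \tag{11}$$
where $c$ does not depend on $A$.

*The guesses.* Follow the run in which $\widetilde b_t$ has the sign of $b_t$ and is within a factor $1+\eta$ of it. Suppose inductively that $B_t^2\le\eta_1n$ and that $B_{i+1}^2\ge\mu B_i^2$ for all $i<t$. Then
$$b_i^2\ge(1-1/\mu)B_i^2\quad(i\le t),\qquad\widetilde B_t^2\ge(1+\eta)^{-2}(1-\mu^{-J})B_t^2. \tag{12}$$
In particular, these guesses are admissible.

*One round.* Condition on $(x,\tau,u,v)$ and on all earlier products with $Z$. The part of $Z$ orthogonal to all previously queried directions is still standard Gaussian.

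Let $u^\perp$ be the projection of $u$ orthogonal to $d_1,\dots,d_{t-1}$, so that $|u^\perp|^2=1-\sum_{i<t}a_i^2$. Then $d_t$ is the normalization of $\theta b_tu^\perp+g'$, where $g'$ is standard Gaussian on that subspace. By (11) and (12), $|b_t|\ge cn^{1/4}$. If $\eta_1$ is small, induction gives
$$a_t=(1\pm\eta)\,\theta b_t/\sqrt q, \tag{13}$$
outside probability $n^{-2}$ per round.

By the same conditioning, $z_t$ is Gaussian given the past, with covariance $I_n$ and mean
$$\theta a_tv+\sum_{i\le t}\Big(\frac{\theta^2\widetilde b_t\widetilde b_i}{\sqrt q}-\theta a_tb_i\Big)e_i .$$
Round $\theta a_t$ to $\widehat a_t\in n^{-1}\mathbb Z$, and write $z_t=\widehat a_tv+g_t$. Put $T_t=ns_t^2$, which is of order $B_t^4/n$. Each $g_i$ is then a fresh standard Gaussian vector plus a predictable drift. By (13), the drifts up to time $t$ have total squared norm at most $C\eta^2T_t+1$.

With $\omega_i=\widetilde b_i/\widetilde B_t$, we have
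$$y_t=h\sqrt{s_t}\,v+\sum_i\omega_ig_i,\qquad h\in[1,1+7\eta].$$

*Change of measure.* The tuple $(t,s_t,h,\omega)$ takes $n^{O(J)}$ possible values. Fix one of them. Stop the drift before its total squared norm exceeds $C\eta^2T_t+1$. This changes nothing on the event under consideration.

Without drift, $\sum_i\omega_ig_i$ is standard Gaussian and independent of $(x,v)$, so Lemma A.4 applies. The likelihood ratio due to the stopped drift has second moment at most $e^{C\eta^2T_t+1}$. By the Cauchy–Schwarz inequality, the probability that this tuple occurs and (10) fails is at most
$$\big(e^{C\eta^2T_t+1}\cdot Cne^{-cT_t}\big)^{1/2}\le Cne^{-cT_t/4},$$
provided $\eta$ is small. By (11), $T_t\ge cA\log n$. So the sum over all tuples tends to zero when $A$ is large.

*Growth.* The vector $f_{t+1}$ lies in the span of $e_1,\dots,e_{t+1}$. By (10) and (12),
$$B_{t+1}^2\ge\frac{\langle f_{t+1},v\rangle^2}{|f_{t+1}|^2}\ge\frac{(K-\epsilon)^2}{K+\epsilon}\,ns_t\ge\mu B_t^2 .$$
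The same inequality shows that $f_{t+1}$ is not in the span of $e_1,\dots,e_t$, so the step is nondegenerate. This closes the induction. Within $O(\log n)$ rounds, some $e_t$ satisfies $b_t^2\ge(1-1/\mu)\eta_1n$.

*The decision.* The list of candidates has polynomial size and is independent of the noise in $Y'$. Let $u'$ be the held-out part of $u_y$, so that $|u'|^2\to\epsilon_0$. Chi-square concentration gives, simultaneously for all candidates $e$,
$$|Y'e|^2=q'+\theta_y^2|u'|^2\langle e,v\rangle^2+o_P(n^{2/3}).$$
So with probability tending to one, the test declares correlation and $\langle\widehat e,v\rangle^2\ge cn$. Proposition III.1(ii) transfers this conclusion to model (1).

If $Y$ is pure noise, the same estimate shows that the false alarm probability vanishes. By [19], it also vanishes under $\mathbb P_0$. □

### Proof of Proposition V.1

Suppose that $n\rho^4$ is bounded along a subsequence, and reveal $(v_x,v_y)$. Their likelihood ratio is $Z(\rho^2,0)$ with $\Delta=0$. By Lemmas A.1 and A.2 it is bounded in $L^{1+a}$, so no test is reliable.

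Now suppose that $h=n^{1/4}\rho\to\infty$. Apply Proposition III.1(ii) to each dataset to obtain vectors $x$ and $y$. The two likelihood ratios are tight, and hence so is their product. Up to signs and contiguity, $(x,y)$ is therefore Gaussian given $\tau$, with identity marginal covariances and cross-covariance $\Theta(\rho)\pi$.

Let $M_{ij}=\mathbb 1\{|i-j/\gamma|\le h\sqrt n\}$. With probability tending to one, $x^TMy$ has conditional mean of order $\rho n=hn^{3/4}$ under the alternative. Its mean is zero under the null. In both cases its standard deviation is $O(h^{1/2}n^{3/4})$. Thresholding $|x^TMy|$ at $h^{3/4}n^{3/4}$ is therefore reliable. □
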